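# An Inverse Theorem for the Non-Commutative Khintchine Inequality and Its Applications to Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Q_1,\dots,Q_h$ be symmetric $m\times m$ matrices, let $\sigma^2=\|\sum_iQ_i^2\|$, and let $t(\epsilon)$ be the $(1-\epsilon)$-quantile of the norm of the Gaussian series $\sum_i g_iQ_i$. For $\epsilon\le 1/(3m)$, the non-commutative Khintchine inequality places $t(\epsilon)$ between constant multiples of $\sigma$ and $\sigma\sqrt p$, where $p=\ln(1/\epsilon)$. We introduce a parameter $\nu_p\le\sigma$ that measures how strongly the coefficients correlate with matrices that almost commute with them. We prove that $\nu_p^3\sigma^{-2}\sqrt p\lesssim t(\epsilon)\lesssim\nu_p\sqrt p$ for all coefficients. Thus the Khintchine bound has the right order if and only if $\nu_p$ is comparable to $\sigma$.

We give two applications, both for $\epsilon\le1/(3mh)$. The first is a system of $h^2\exp(O(p^{2/3}))$ linear matrix inequalities that is always a safe approximation of a chance constrained linear matrix inequality. When certain signs in it are drawn at random, its conservativeness at any given design is $O(p^{1/3})$ with probability $1-\epsilon$, against $\sqrt p$ for the Khintchine-based approximation. The second is a deterministic algorithm, polynomial in the input size and $1/\epsilon$, that estimates $t(\epsilon)$ within a factor $O(p^{4/9})$. A constant factor remains open.

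**Keywords** Non-Commutative Khintchine Inequality · Inverse Theorems · Chance Constraints · Derandomization

**Mathematics Subject Classification** 60B20 · 68W25 · 90C15 · 90C22

## 1 Introduction

Nemirovski [14] reduced several problems in optimization to one question about random matrices: given $Q_1,\dots,Q_h$, how large must $t$ be for the event $\|\sum_i\xi_iQ_i\|>t$ to be very unlikely? Here $\|\cdot\|$ is the spectral norm. The vector $\xi$ is a *standard perturbation*, meaning that its coordinates are independent, have mean zero, and are each either supported on $[-1,1]$ or standard normal.

We take the $Q_i$ to be real symmetric $m\times m$ matrices, not all zero. The rectangular case follows by symmetric dilation. With $g$ a standard Gaussian vector, write

$$Q(x)=\sum_{i=1}^hx_iQ_i,\qquad \sigma=\Big\|\sum_{i=1}^hQ_i^2\Big\|^{1/2},\qquad t(\epsilon)=\min\{t:\Pr(\|Q(g)\|>t)\le\epsilon\}.$$

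The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

So [17] deduced a conjecture of Nemirovski from the non-commutative Khintchine inequality [13]. For $\epsilon\le1/(3m)$ and $p=\ln(1/\epsilon)$, his argument gives the upper half of

$$\sigma\lesssim t(\epsilon)\lesssim\sigma\sqrt p.\tag{1}$$

He used it to justify a safe tractable approximation of chance constrained linear matrix inequalities proposed in [7,14]. Diagonal matrices attain the upper end of (1), and large Wigner matrices attain the lower end. An approximation based on (1) can therefore overstate the effect of the noise by a factor $\sqrt p$. This leaves the following part of Nemirovski's question unanswered.

**Question** *For which coefficients is the factor $\sqrt p$ really present? Can one recognize them efficiently and with certainty, and be less conservative on all the others?*

Much is known about sufficient conditions for the factor to be absent. Tropp [19], Bandeira, Boedihardjo and van Handel [4], Bandeira et al. [6] and Bahmani [3] improve the Khintchine bound when an auxiliary parameter is much smaller than $\sigma$. In the regime of [4], the estimates are two-sided [5] and have been derandomized [20].

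However, a large value of these parameters does not imply a large norm. For example, let $\Gamma,\Gamma'$ be independent Gaussian Wigner matrices. The series $\Gamma\otimes I+I\otimes\Gamma'$ has norm of order $\sigma$, yet the parameters $w$, $v$, $\kappa$ and $\eta$ of those four papers are all of order $\sigma$. Sampling does estimate $t(\epsilon)$ within a constant factor, and it underlies scenario approximations [15]. Its conclusions, including safety, hold only with high probability.

In this paper we answer the question up to polynomial losses in the ratio $t(\epsilon)/(\sigma\sqrt p)$.

- Theorem 1 shows, for $\epsilon\le 1/(3m)$, that this ratio lies between constant multiples of $(\nu_p/\sigma)^3$ and $\nu_p/\sigma$. Here $\nu_p$ is a variational measure of approximate commutativity.
- Theorem 3 gives, for $\epsilon\le1/(3mh)$, a tractable approximation that is safe with certainty. At any given design it has conservativeness $O(p^{1/3})$ with high probability.
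- Theorem 4 gives, in the same range, a deterministic estimate of $t(\epsilon)$ within a factor $O(p^{4/9})$, in time polynomial in the input size and $1/\epsilon$.

When $h$ and $1/\epsilon$ are polynomial in $m$, the last factor is $O((\ln m)^{4/9})$. To our knowledge, no deterministic polynomial-time algorithm was known to achieve $o(\sqrt{\ln m})$ on all inputs.

Several ingredients are borrowed. We use Lieb's concave trace function [12] and its representation by harmonic means (see [2]). The lower bound iterates Petz's recovery map [16]. Li and Winter [11] iterated recovery maps to construct extensions of quantum states. Combining limited independence with a few fully enumerated signs is a device used, for example, in [10]. The algorithm uses pessimistic estimators [21] with small pairwise independent steps, as in [20].

Section 2 proves the inverse theorem. Section 3 develops the applications, and Section 4 states what remains open.

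## 2 Two-Sided Tail Estimates for Sums of Random Matrices

We first record some standard facts. Put

$$\sigma_*=\max_{\|x\|_2=1}\|Q(x)\|\le\sigma,\qquad G(p)=\mathbb E\|Q(g)\|+\sigma_*\sqrt p .$$

**Lemma 1** *We have $G(p)\ge\sigma$ for $p\ge1$, and $t(\epsilon)\asymp G(\ln(1/\epsilon))$ for $\epsilon\le1/3$. Moreover, let $\xi$ be a standard perturbation, or a vector of independent normalized sums of random signs. Then $\mathbb Ef(\xi)\le\mathbb Ef(\sqrt{\pi/2}\,g)$ for convex $f$, and*

$$\ln\mathbb E\,e^{\beta\|Q(\xi)\|}\le2\beta\,\mathbb E\|Q(g)\|+\beta^2\sigma_*^2\qquad(\beta\ge0).\tag{2}$$

*Proof* The function $x\mapsto\|Q(x)\|$ is $\sigma_*$-Lipschitz. By Gaussian concentration [8], $t(\epsilon)\lesssim G(\ln(1/\epsilon))$, the median of $\|Q(g)\|$ is within $O(\sigma_*)$ of its mean, and $\sigma^2\le\mathbb E\|Q(g)\|^2\le G(1)^2$. For some unit vector $v$, the Gaussian $v^TQ(g)v$ has variance $\sigma_*^2$. Hence $t(\epsilon)\gtrsim\sigma_*\sqrt{\ln(1/\epsilon)}$. Together with the bound on the median, this gives $t(\epsilon)\gtrsim G(\ln(1/\epsilon))$.

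A mean zero variable on $[-1,1]$ is a conditional expectation of a random sign, and a random sign is a conditional expectation of $\sqrt{\pi/2}\,g_1$. Jensen's inequality gives the comparison, and Gaussian concentration then gives (2). □

### 2.1 The Commutative Deviation

A *state* is a matrix $\rho\succ0$ of trace one. We write matrix entries in an eigenbasis of $\rho$, whose eigenvalues are $\rho_a$. Let $\ell(x,y)=(x-y)/(\ln x-\ln y)$ be the logarithmic mean, with $\ell(x,x)=x$. For symmetric $Y,D$ and $0<\alpha\le1/2$, define

$$\|Y\|_\rho^2=\operatorname{tr}\rho Y^2,\qquad J(D)=\sum_{a,b}\frac{D_{ab}^2}{\ell(\rho_a,\rho_b)},$$

$$W_\alpha(\rho;Y)=\operatorname{tr}\rho^\alpha Y\rho^{1-\alpha}Y,\qquad K(Y;D)=-\frac{d^2}{ds^2}W_\alpha(\rho+sD;Y)\Big|_{s=0}.$$

The form $J$ is the Hessian of $\operatorname{tr}\rho\ln\rho$. The function $W_\alpha$ is concave in $\rho$ [12], so $K\ge0$. We have $0\le W_\alpha(\rho;Y)\le\|Y\|_\rho^2$. Since $\ell(x,y)\le(x+y)/2$, the Cauchy–Schwarz inequality gives

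$$|\operatorname{tr}YD|\le\|Y\|_\rho\,J(D)^{1/2}.\tag{3}$$

The quantity $K$ is a weighted squared commutator. For example, if $\rho=I/m$ and $D=Z/m$, then $K(Y;D)=\alpha(1-\alpha)\|YZ-ZY\|_F^2/m$. The general formula appears in Section 2.3.

**Definition** For $p\ge0$, let

$$\nu_{p,\alpha}=\sup\Big\{\sum_i\operatorname{tr}Q_iD_i\ :\ \sum_jJ(D_j)+\frac p{\sigma^2}\sum_{i,j}K(Q_i;D_j)\le1\Big\},\tag{4}$$

where the supremum is over states $\rho$ and symmetric $D_1,\dots,D_h$. The *commutative deviation* is $\nu_p=\inf_{0<\alpha\le1/2}\nu_{p,\alpha}$.

By (3), $\nu_p\le\sigma$. The two are comparable when the $Q_i$ correlate substantially with matrices whose commutators with the $Q_i$ have total squared size $O(1/p)$, measured in a suitable state.

**Theorem 1** *For every standard perturbation $\xi$, every $p\ge0$ and every $t>0$,*

$$\Pr(\|Q(\xi)\|\ge t)\le2m\exp\Big(p-\frac{t^2}{\pi\nu_p^2}\Big).\tag{5}$$

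*If $\epsilon\le1/(3m)$ and $p=\ln(1/\epsilon)$, then the right side is at most $\epsilon$ for $t=4\nu_p\sqrt p$, and*

$$\frac{\nu_p^3}{\sigma^2}\sqrt p\ \lesssim\ t(\epsilon)\ \le\ 4\nu_p\sqrt p.\tag{6}$$

At $p=0$, inequality (5) recovers the usual tail bound for matrix series [18], up to the constant in the exponent. By homogeneity, **we assume $\sigma=1$ in the proofs**, except in Section 3.2.

### 2.2 The Upper Bound

For $\eta\ge0$ and symmetric $B$, define

$$R(\rho)=-\operatorname{tr}\rho\ln\rho+p\sum_iW_\alpha(\rho;Q_i)+\eta\ln\det\rho,$$

$$\Phi(B)=\sup_\rho\{\operatorname{tr}B\rho+R(\rho)\},\qquad F=e^\Phi,$$

where the supremum is over states. When $p=\eta=0$, we have $F(B)=\operatorname{tr}e^B$. The barrier term is needed only in Section 3.3.

**Proposition 1** *The function $F$ is smooth, and $\sum_i\nabla^2F(B)[Q_i,Q_i]\le\nu_{p,\alpha}^2F(B)$ for all $B$.*

*Proof* The function $R$ has a negative definite Hessian and infinite inward slope at the boundary. Hence the supremum is attained at a unique state $\rho$, which depends smoothly on $B$. Legendre duality gives $\nabla\Phi(B)=\rho$ and

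$$\nabla^2\Phi(B)[Y,Y]\le\max_{\operatorname{tr}E=0}\Big\{2\operatorname{tr}YE-J(E)-p\sum_iK(Q_i;E)\Big\}.$$

Also $(\operatorname{tr}Y\rho)^2=\max_c\{2c\operatorname{tr}Y\rho-c^2\}$. For traceless $E$ we have $J(E+c\rho)=J(E)+c^2$. Since $W_\alpha$ is homogeneous of degree one in $\rho$, we have $K(Y;E+c\rho)=K(Y;E)$. Therefore

$$\frac{\nabla^2F(B)[Y,Y]}{F(B)}\le\max_D\Big\{2\operatorname{tr}YD-J(D)-p\sum_iK(Q_i;D)\Big\}.$$

Sum over $Y=Q_1,\dots,Q_h$. By (4), the result is at most $\max_s(2\nu_{p,\alpha}s-s^2)=\nu_{p,\alpha}^2$. □

*Proof of (5)* Take $\eta=0$. Then $F(B)\ge e^{\lambda_{\max}(B)}$ and $F(0)\le me^p$. The first two derivatives of $\Phi$ are bounded, so Gaussian integration by parts applies to $f(s)=\mathbb EF(\sqrt s\,Q(g))$. Proposition 1 gives $f'\le\nu_{p,\alpha}^2f/2$. By Lemma 1,

$$\mathbb E\,e^{\beta\lambda_{\max}(\pm Q(\xi))}\le f(\pi\beta^2/2)\le m\exp(p+\pi\beta^2\nu_{p,\alpha}^2/4).$$

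Apply Markov's inequality, and optimize over $\beta$ and $\alpha$. □

### 2.3 The Lower Bound

We turn a feasible point of (4) into a matrix-valued function of many random signs. Each sign pushes the state slightly in one of the directions $\pm D_j$, which creates correlation with $Q_j$. The main task is to show that later pushes do not erase this correlation.

Fix $\rho$ and $\alpha$. If $\rho\pm D\succ0$ and $s$ is a uniform sign, the *step with direction $D$* consists of

$$M(s)=(\rho+sD)^{1/2}\rho^{-1/2},\qquad T(C)=\mathbb E\,MCM^T,\qquad T^*(Y)=\mathbb E\,M^TYM.$$

We have $T^*(I)=I$ and $T(\rho)=\rho$. By the operator Schwarz inequality, $T^*$ contracts both $\|\cdot\|$ and $\|\cdot\|_\rho$. Moreover,

$$T(\rho^{1/2}Z\rho^{1/2})=\mathbb E(\rho+sD)^{1/2}Z(\rho+sD)^{1/2}=\rho^{1/2}T^*(Z)\rho^{1/2}.\tag{7}$$

The *defect* of the step is $\Delta(Y)=W_\alpha(\rho;Y)-\mathbb EW_\alpha(\rho+sD;Y)\ge0$.

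Split a symmetric matrix as $C=C^{\rm lo}+C^{\rm hi}$, where $C^{\rm lo}$ keeps the entries with $|\ln(\rho_a/\rho_b)|\le1/\alpha$. On the other entries $\ell(\rho_a,\rho_b)\le\alpha(\rho_a+\rho_b)$, so $|\operatorname{tr}YC^{\rm hi}|\le\sqrt{2\alpha}\,\|Y\|_\rho J(C)^{1/2}$. Thus any composition $\mathcal T$ of steps satisfies

$$|\operatorname{tr}Y(C^{\rm hi}-\mathcal TC^{\rm hi})|\le3\sqrt\alpha\,\|Y\|_\rho J(C)^{1/2}.\tag{8}$$

For the low part we use the harmonic means

$$H_\lambda(\rho;Y)=\sum_{a,b}\frac{\rho_a\rho_b\,Y_{ab}^2}{\rho_a+\lambda\rho_b}=\min_{Y_1+Y_2=Y}\big\{\operatorname{tr}\rho Y_1^TY_1+\lambda^{-1}\operatorname{tr}\rho Y_2Y_2^T\big\}.\tag{9}$$

The minimum is over real matrices, and the identity is checked entry by entry. In particular, $H_\lambda$ is concave in $\rho$. For symmetric $Y$, scalar integration and the symmetry $H_{1/\lambda}=\lambda H_\lambda$ give

$$W_\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty H_\lambda\,\lambda^{\alpha-1}d\lambda,\qquad W_{1/2}=\frac2\pi\int_0^1H_\lambda\,\lambda^{-1/2}d\lambda.\tag{10}$$

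*Remark* Expanding (9) to second order in $\rho$ yields

$$K(Y;D)=\frac{2\sin\pi\alpha}\pi\int_0^\infty H_\lambda(\rho;Y^\lambda Z-ZY^\lambda)\,\lambda^\alpha d\lambda,$$

where $Z=\rho^{-1/2}D\rho^{-1/2}$ and $Y^\lambda_{ab}=Y_{ab}\sqrt{\rho_a\rho_b}/(\rho_a+\lambda\rho_b)$. This explains the name of $\nu_p$. The formula is not used below.

**Lemma 2** *Let $T_1,\dots,T_n$ be steps with defects $\Delta_1,\dots,\Delta_n$. For symmetric $Y$ and $C$,*

$$|\operatorname{tr}Y(C-T_n\cdots T_1C)|\le3J(C)^{1/2}\Big(\sqrt\alpha\,\|Y\|_\rho+\Big(\frac1\alpha\sum_l\Delta_l(Y)\Big)^{1/2}\Big).$$

*Proof* By (8), it suffices to bound the contribution of $C^{\rm lo}$ by the second term. For the $l$-th step, with direction $D$, let $\mathcal B_{l,\lambda}$ be the symmetric bilinear form with

$$\mathcal B_{l,\lambda}(Z,Z)=H_\lambda(\rho;Z)-\mathbb EH_\lambda(\rho+sD;Z)\ge0.$$

We claim that

$$\mathcal B_{l,\lambda}(Z,Z)\le H_\lambda(\rho;Z)-H_\lambda(\rho;T_l^*Z).\tag{11}$$

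Let $Z=Z_1(s)+Z_2(s)$ be optimal in (9) at $\rho+sD$, and put $Y_j=\mathbb EM^TZ_jM$. Then $Y_1+Y_2=T_l^*Z$. The Schwarz inequality gives

$$Y_1^TY_1\preceq\mathbb EM^TZ_1^TZ_1M,\qquad Y_2Y_2^T\preceq\mathbb EM^TZ_2Z_2^TM.$$

Since $M\rho M^T=\rho+sD$, we get $H_\lambda(\rho;T_l^*Z)\le\mathbb EH_\lambda(\rho+sD;Z)$, which is (11).

Write $C^{\rm lo}=\rho^{1/2}Z^{(0)}\rho^{1/2}$ and $Z^{(l)}=T_l^*Z^{(l-1)}$. Telescoping with (7) and polarizing (10), we obtain

$$\operatorname{tr}Y(C^{\rm lo}-T_n\cdots T_1C^{\rm lo})=\frac2\pi\sum_l\int_0^1\mathcal B_{l,\lambda}(Y,Z^{(l-1)})\,\lambda^{-1/2}d\lambda.$$

Apply Cauchy–Schwarz with weight $\lambda^{\alpha-1}$ on $Y$ and $\lambda^{-\alpha}$ on $Z^{(l-1)}$. By (10), (11) and $\sin\pi\alpha\ge2\alpha$, the absolute value is at most

$$\frac2\pi\Big(\frac\pi{2\alpha}\sum_l\Delta_l(Y)\Big)^{1/2}\Big(\int_0^1H_\lambda(\rho;Z^{(0)})\lambda^{-\alpha}d\lambda\Big)^{1/2}.$$

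If $|\ln(x/y)|\le1/\alpha$, splitting the next integral at $\lambda=e^{-1/\alpha}$ gives

$$\int_0^1\frac{\lambda^{-\alpha}d\lambda}{x+\lambda y}\le\frac{2e\cdot e^{-1/\alpha}}x+\frac e{\ell(x,x+y)}\le\frac{3e}{\ell(x,y)}.$$

Hence $\int_0^1H_\lambda(\rho;Z^{(0)})\lambda^{-\alpha}d\lambda\le3eJ(C)$. As $\sqrt{6e/\pi}<3$, the lemma follows. □

Now let $E_1,\dots,E_k$ be symmetric and let $r$ be a large integer. Let $M_j,T_j$ describe the step with direction $E_j/\sqrt r$. Perform $r$ steps of type 1, then $r$ of type 2, and so on, with independent signs $s_{ju}$. Define

$$\psi(s)=M_k(s_{kr})\cdots M_1(s_{12})M_1(s_{11})\,\rho^{1/2},\qquad w_j=\frac1{\sqrt r}\sum_{u=1}^rs_{ju},\qquad\mathcal T_j=T_k^r\cdots T_{j+1}^r.$$

For matrix-valued functions of the signs, write $\langle\psi,\psi'\rangle=\mathbb E\operatorname{tr}\psi^T\psi'$ and $|\psi|^2=\langle\psi,\psi\rangle$. Let $\partial_{ju}\psi$ be half the difference between the values of $\psi$ at $s_{ju}=1$ and $s_{ju}=-1$.

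**Lemma 3** *For all sufficiently large $r$, the following hold.*

(a) *$\mathbb E\psi\psi^T=\rho$ and $\mathbb E\,w_j\psi\psi^T=\frac1r\sum_{v=0}^{r-1}\mathcal T_jT_j^vE_j$.*

(b) *$n_j:=\sum_u|\partial_{ju}\psi|^2\le J(E_j)$.*

(c) *The defects at $Y$ of the $r$ steps of type $j$ sum to $\frac12K(Y;E_j)+o(1)$ as $r\to\infty$.*

(d) *For $0\le v\le r$ and symmetric $Y,C$,*

$$|\operatorname{tr}Y(C^{\rm lo}-T_j^vC^{\rm lo})|\le3\|Y\|\,\big(e^{1/\alpha}J(E_j)\big)^{1/4}J(C)^{1/2}.$$

*Proof* Part (a) follows from $M_j(s)\rho M_j(s)^T=\rho+sE_j/\sqrt r$. Part (c) is Taylor's formula.

Write $(\rho+sE_j/\sqrt r)^{1/2}=P+sV$. Earlier steps preserve $\rho$ on average, and later steps preserve the mean square norm. Hence $n_j=r\operatorname{tr}V^2$. This tends to $\sum_{a,b}(E_j)_{ab}^2/(\sqrt{\rho_a}+\sqrt{\rho_b})^2\le J(E_j)/2$, which gives (b).

For (d), note that $P^2+V^2=\rho$, so $0\prec P\preceq\rho^{1/2}$. Put $X=\rho^{-1/4}P\rho^{-1/4}$, so that $0\prec X\preceq I$. Let $\phi=M_j(s_v)\cdots M_j(s_1)\rho^{1/2}$. Then

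$$\langle\rho^{1/2},\phi\rangle=\operatorname{tr}\rho X^v\ge1-v(1-\operatorname{tr}\rho^{1/2}P)\ge1-v(1-\operatorname{tr}P^2)\ge1-n_j.$$

Thus $|\phi-\rho^{1/2}|^2\le2J(E_j)$. The matrix $Y'=Y-(T_j^*)^vY$ has norm at most $2\|Y\|$. Also

$$\rho^{1/2}Y'\rho^{1/2}=\rho^{1/2}Y\rho^{1/2}-\mathbb E\phi^TY\phi$$

has trace norm at most $2\|Y\|\,|\phi-\rho^{1/2}|$. Therefore $W_{1/2}(\rho;Y')\le4\|Y\|^2\sqrt{2J(E_j)}$.

On the low entries, $\ell(\rho_a,\rho_b)\le e^{1/(2\alpha)}\sqrt{\rho_a\rho_b}$. Cauchy–Schwarz then gives $|\operatorname{tr}Y'C^{\rm lo}|^2\le W_{1/2}(\rho;Y')\,e^{1/(2\alpha)}J(C)$, and (d) follows. □

**Proposition 2** *If $\sigma=1$, $p\ge1$ and $0<\alpha\le1/2$, then*

$$\nu_{p,\alpha}\le6\sqrt\alpha+\frac{2G(p)}{\alpha\sqrt p}.$$

*Proof* Let $(\rho,D_1,\dots,D_h)$ be feasible in (4), with objective value $\nu$. Put $\theta=\alpha\sqrt p$, and use the construction with $k=h$ and $E_i=\theta D_i$. By Lemma 3(c), the sum of all defects at all the $Q_i$ is at most $\theta^2/(2p)+o(1)=\alpha^2/2+o(1)$. Lemma 3(a), Lemma 2 and Cauchy–Schwarz over $i$ give

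$$\langle\psi,Q(w)\psi\rangle\ge\theta(\nu-6\sqrt\alpha)-o(1).$$

Let $f=\|\psi\|_F$, so that $\mathbb Ef^2=1$. The logarithmic Sobolev inequality on the cube [8] states that $\mathbb Ef^2\ln f^2\le2\sum_{j,u}\mathbb E(\partial_{ju}f)^2$. By Lemma 3(b), this is at most $2\theta^2\le p$.

The entropy inequality $\mathbb Ef^2X\le\mathbb Ef^2\ln f^2+\ln\mathbb Ee^X$, together with (2) at $\beta=\sqrt p/\sigma_*$, now gives

$$\langle\psi,Q(w)\psi\rangle\le\mathbb Ef^2\|Q(w)\|\le\frac p\beta+2\,\mathbb E\|Q(g)\|+\beta\sigma_*^2=2G(p).$$

Let $r\to\infty$ and take the supremum over feasible points. □

*Proof of Theorem 1* We have proved (5), and it gives the upper bound in (6) because $2m\le e^p$. For the lower bound, take $\alpha=\nu_p^2/144$ in Proposition 2. Since $\nu_p\le\nu_{p,\alpha}$, we get $G(p)\ge\nu_p^3\sqrt p/576$. Now apply Lemma 1. □

## 3 Applications

### 3.1 Scenario Sets That Are Always Safe

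Problem (4) is not convex, and we do not attempt to solve it. Instead, we show that a large value of $\nu_p$ forces a large norm on a small explicit set of scenarios.

Fix $p\ge1$ and $0<\kappa\le1/2$ with $\kappa^4p\ge1$. Put

$$n=\lceil\kappa^4p\rceil,\qquad k=\lceil n\kappa^{-8}e^{1/\kappa^2}\rceil.$$

Consider a finite list $\mathcal Y$ of $k$-tuples $(y_1,\dots,y_k)$ of vectors in $\mathbb R^h$, with the uniform distribution. Call it *admissible* if its $kh$ coordinates have the same mixed moments, up to degree four, as some independent symmetric variables with variance one and fourth moment at most three. Define

$$\mathcal U=\Big\{\frac1{\sqrt n}\sum_{j\in S}\pm y_j\ :\ y\in\mathcal Y,\ |S|=n\Big\},\qquad N=\max_{\zeta\in\mathcal U}\|Q(\zeta)\|,$$

where all choices of signs occur. Note that $k\le e^{O(\kappa^2p)}$ and $|\mathcal U|\le|\mathcal Y|(2ek/n)^n\le|\mathcal Y|\,e^{O(\kappa^2p)}$.

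**Theorem 2** *For every admissible list and all $Q_1,\dots,Q_h$,*

$$\nu_p\sqrt p\le20\kappa\sigma\sqrt p+3\kappa^{-2}N.$$

*Proof* Put $\alpha=\kappa^2$ and $\theta=\kappa^2\sqrt p$, so that $\theta^2\le n$. Let $(\rho,D_1,\dots,D_h)$ be feasible in (4), with value $\nu$. For $y\in\mathcal Y$, set

$$Y_j=Q(y_j),\qquad C_j=\sum_iy_{ji}D_i,\qquad E_j=\theta C_j/\sqrt k,$$

and form $\psi$ as in Lemma 3. Writing $\mathbb E_y$ for the average over $\mathcal Y$, admissibility gives

$$\mathbb E_y\operatorname{tr}Y_jC_j=\nu,\quad\mathbb E_yJ(C_j)\le1,\quad\mathbb E_y\|Y_j\|_\rho^2\le1,\quad\mathbb E_yK(Y_j;C_l)\le1/p\ \ (l\ne j).$$

It also gives

$$\mathbb E_yY_j^4\preceq\sum_{i,i'}\big(Q_i^2Q_{i'}^2+Q_iQ_{i'}^2Q_i+Q_iQ_{i'}Q_iQ_{i'}\big)\preceq3I,$$

where the third sum is bounded by Cauchy–Schwarz. Split $Y_j=Y_j^\flat+Y_j^\sharp$ spectrally, with $Y_j^\flat$ keeping the eigenvalues of modulus at most $1/\kappa$. Then $\mathbb E_y\|Y_j^\sharp\|_\rho^2\le3\kappa^2$.

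*Step 1: the correlation survives.* For $0\le v<r$,

$$\operatorname{tr}Y_j\mathcal T_jT_j^vC_j=\operatorname{tr}Y_jC_j-\operatorname{tr}Y_j(C_j-\mathcal T_jC_j)-\operatorname{tr}(\mathcal T_j^*Y_j)(C_j-T_j^vC_j).$$

The map $\mathcal T_j$ contains only steps of types $l>j$. By Lemmas 2 and 3(c), the second term has mean absolute value at most $6\kappa+o(1)$. We bound the mean absolute value of the third term in three parts:

- $Y_j^\sharp$ contributes at most $2\sqrt3\,\kappa$, by (3).
- $Y_j^\flat$ paired with $C_j^{\rm hi}$ contributes at most $3\kappa$, by (8).
- $Y_j^\flat$ paired with $C_j^{\rm lo}$ contributes at most $3\kappa^{-1}(e^{1/\alpha}\theta^2/k)^{1/4}\le3\kappa$, by Lemma 3(d).

Lemma 3(a) therefore gives

$$\mathbb E_y\frac1{\sqrt k}\sum_j\langle\psi,w_jY_j\psi\rangle\ge\theta(\nu-16\kappa)-o(1).\tag{12}$$

*Step 2: replacing $w_j$ by a contraction.* Let $\Pi_j$ average over $s_{j1},\dots,s_{jr}$, and let $\Pi_j^\perp=1-\Pi_j$. Regard $w_j$ as a multiplication operator and put $\Xi_j=w_j\Pi_j+\Pi_jw_j$. On functions of the $j$-th block of signs, $\Xi_j$ exchanges the orthonormal functions $1$ and $w_j$ and annihilates their orthogonal complement. Hence the $\Xi_j$ are commuting self-adjoint contractions, and $w_j-\Xi_j=\Pi_j^\perp w_j\Pi_j^\perp$.

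We have $w_j=d_j+d_j^*$ with $d_j=r^{-1/2}\sum_u\partial_{ju}$, and $d_j\Pi_j=0$. The Cauchy–Schwarz and Poincaré inequalities give $|d_j\psi|^2\le n_j$ and $|\Pi_j^\perp\psi|^2\le n_j$. Thus

$$|\langle\psi,(w_j-\Xi_j)Y_j\psi\rangle|=2|\langle Y_j\Pi_j^\perp\psi,d_j\psi\rangle|\le2\kappa^{-1}n_j+2\|Y_j^\sharp\|_\rho\sqrt{n_j}.$$

Since $\mathbb E_yn_j\le\theta^2/k$, the replacement changes the left side of (12) by at most $2\theta^2/(\kappa\sqrt k)+2\sqrt3\,\kappa\theta\le4\kappa\theta$. So $\mathcal G=k^{-1/2}\sum_j\langle\psi,\Xi_jY_j\psi\rangle$ satisfies

$$\mathbb E_y\mathcal G\ge\theta(\nu-20\kappa)-o(1).\tag{13}$$

*Step 3: passing to about $n$ indices.* Fix $y$. Decompose $\psi$ orthogonally as $\sum_{U\subseteq[k]}\psi_U$, where $\psi_U=\prod_{j\in U}\Pi_j^\perp\prod_{j\notin U}\Pi_j\,\psi$. Let $S$ contain each index independently with probability $\delta=n/k$, and put

$$\psi^S=\sum_{U\subseteq S}\delta^{-|U|/2}\psi_U.$$

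Then $\mathbb E_S|\psi^S|^2=1$, and

$$\mathbb E_S\,|S|\,|\psi^S|^2\le n+\sum_U|U|\,|\psi_U|^2\le n+\sum_jn_j.$$

The operator $\Xi_j$ links only components $U$ and $U\cup\{j\}$ with $j\notin U$. Such a pair lies in $S$ with probability $\delta^{|U|+1}$ and then carries weight $\delta^{-|U|-1/2}$. Consequently

$$\mathbb E_S\Big\langle\psi^S,\sum_{j\in S}\Xi_jY_j\,\psi^S\Big\rangle=\sqrt{\delta k}\,\mathcal G=\sqrt n\,\mathcal G.$$

Diagonalize the $\Xi_j$ simultaneously and divide $S$ into groups of size at most $n$. By convexity of the norm, the operator $\sum_{j\in S}\Xi_jY_j$ has norm at most $(1+|S|/n)\sqrt n\,N$. Hence $\mathcal G\le N(2+\sum_jn_j/n)$, and $\mathbb E_y\mathcal G\le3N$. Compare this with (13), let $r\to\infty$, and take the supremum over feasible points. □

Admissible lists are easy to construct. For an integer $L\ge1$, take a four-wise independent sample space of $O((kLh)^2)$ sign arrays $\omega\in\{\pm1\}^{k\times L\times h}$, constructible in polynomial time [1]. For **any** sign array $z$ of the same shape, the tuples

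$$y_j=\frac1{\sqrt L}\sum_{u=1}^L\omega_{ju}\circ z_{ju}\qquad(j=1,\dots,k)\tag{14}$$

form an admissible list as $\omega$ varies. Here $\circ$ is the entrywise product. Denote the resulting scenario set by $\mathcal U_z$.

### 3.2 Safe Tractable Approximations of Chance Constraints

As in [17], let $A_0,\dots,A_h$ be affine maps into the symmetric $m\times m$ matrices, with $m\ge2$, and consider designs $x$ with $A_0(x)\succ0$. The chance constraint is

$$\Pr\Big(\sum_i\xi_iA_i(x)\preceq A_0(x)\Big)\ge1-\epsilon.\tag{15}$$

Say that $x$ *tolerates level $\vartheta$* if (15) holds with $\xi=\vartheta g$. The conservativeness of a safe approximation is the level that a design must tolerate to be sure of acceptance. For $\epsilon\le1/(3m)$, the approximation in [17] needs level $O(\sqrt p)$, and Wigner coefficients with $m\ge p$ show that this order is necessary for it.

Put $p=\max\{64,\ln(1/\epsilon)\}$, $\kappa=p^{-1/6}$, $\gamma=1/(160p^{1/3})$ and $L=1$. Our approximation is

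$$\sum_iA_i(x)A_0(x)^{-1}A_i(x)\preceq\gamma^2A_0(x),\qquad 24p^{1/3}\sum_i\zeta_iA_i(x)\preceq A_0(x)\quad(\zeta\in\mathcal U_z).\tag{16}$$

By a Schur complement, the first condition is a linear matrix inequality. It is the one used in [7,17], with $\gamma$ of order $p^{-1/3}$ in place of $p^{-1/2}$.

**Theorem 3** *Let $\epsilon\le1/(3mh)$. System (16) consists of at most $h^2\exp(O(p^{2/3}))$ linear matrix inequalities and has the following properties.*

(a) *For every $z$, each solution of (16) satisfies (15) for every standard perturbation.*

(b) *There is an absolute constant $c$ such that any fixed design tolerating level $cp^{1/3}$ satisfies (16) with probability at least $1-\epsilon$ over a uniformly random $z$.*

*Proof* The size bound follows from $\kappa^2p=p^{2/3}$. Put $Q_i=A_0(x)^{-1/2}A_i(x)A_0(x)^{-1/2}$; the case where all $Q_i$ vanish is trivial. Since $\mathcal U_z$ is symmetric, (16) says that

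$$\sigma\le\frac1{160p^{1/3}},\qquad N\le\frac1{24p^{1/3}}.$$

Theorem 2 then gives $4\nu_p\sqrt p\le1$, and Theorem 1 gives (a).

Suppose that $x$ tolerates level $\vartheta$. By symmetry $t(2\epsilon)\le1/\vartheta$, so $\sigma\le G(p)\lesssim1/\vartheta$ by Lemma 1. For random $z$, each scenario is a vector of independent normalized sums of signs. There are $e^{O(p)}$ scenarios. By (2) and a union bound, $N\lesssim G(p)$ with probability at least $1-\epsilon$. Taking $\vartheta=cp^{1/3}$ with $c$ large proves (b). □

Part (b) applies in particular to an optimal design for the problem with noise amplified by $cp^{1/3}$. An unlucky $z$ can worsen the objective value, but it cannot admit an unsafe design.

### 3.3 Deterministic Estimation of the Tail Threshold

When the coefficients are given, the potential of Section 2.2 lets us choose $z$ without randomness. Running times below omit a polynomial in the bit length of the input.

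**Proposition 3** *Let $\sigma=1$ and $p\ge\ln(3mh)$, and let $\kappa$ be as in Section 3.1. Given $\alpha\in(0,1/2]$ and $\gamma\in[1/p,1]$, one can compute $L$ and $z$ deterministically in time $e^{O(p)}$ such that*

$$\nu_{p,\alpha}\le\gamma\quad\Longrightarrow\quad\max_{\zeta\in\mathcal U_z}\|Q(\zeta)\|\lesssim\gamma\sqrt p.$$

*Proof* Use $F$ with $\eta=1/m$. We first establish two estimates.

If $\lambda_{\max}(B)=\|B\|$, with unit eigenvector $v$, test $\Phi(B)$ at $\rho=\frac34vv^T+\frac1{4m}I$. This shows that, for every $B$,

$$\max\{F(B),F(-B)\}\ge e^{\|B\|/2}/(4m).\tag{17}$$

Next, the maximizer $\rho$ for $\Phi(B)$ satisfies

$$B-\ln\rho+p\sum_i\nabla W_\alpha(\rho;Q_i)+\rho^{-1}/m=\mu I$$

for some $\mu$. Taking the trace against $\rho$ gives $\mu\le\|B\|+2p+1$. A nonnegative, concave, homogeneous function on the positive semidefinite cone is monotone, so $\nabla W_\alpha\succeq0$. It follows that

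$$\rho^{-1}\preceq m(2\|B\|+2p+1)I.\tag{18}$$

Since $J(E)\ge\|E\|_F^2$, the derivative $\rho'$ of the maximizer in a direction $Y$ has $\|\rho'\|_F\le\|Y\|_F$. Also $\nabla^3\Phi[Y,Y,Y]=\nabla^3R[\rho',\rho',\rho']$. By (18), the first three derivatives of $\Phi$ are therefore bounded by a fixed polynomial in $m,h,p$ and $\|B\|$. Estimate (18) also allows $\Phi$ to be evaluated by concave maximization with the ellipsoid method [9].

Put $\beta=\sqrt p/\gamma$ and $L=\lceil e^{c_0p}\rceil$, with $c_0$ a large absolute constant. Index the scenarios by pairs $\iota=(\omega,c)$, where $c\in\{0,\pm n^{-1/2}\}^k$ has $n$ nonzero entries. There are at most $L^2e^{O(p)}$ indices. We choose the vectors $z_{ju}$ one at a time. With sums over the pairs $(j,u)$ already treated, put

$$B_\iota=\frac\beta{\sqrt L}\sum c_jQ(\omega_{ju}\circ z_{ju}),\qquad v_\iota=\frac1L\sum c_j^2\le1,\qquad\Psi=\operatorname*{avg}_\iota\ e^{-pv_\iota/2}F(B_\iota).$$

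Initially $\Psi=F(0)\le e^{2p}$. Let $\mathcal Z$ consist of the rows of a Hadamard matrix of order between $h$ and $2h$, truncated to $h$ coordinates, together with their negatives. A uniform element of $\mathcal Z$ has mean zero and identity covariance. At each step, evaluate the new value of $\Psi$ within a factor $e^{1/(kL)}$ for every $z_{ju}\in\mathcal Z$, and choose the smallest. This takes time $e^{O(p)}$ in total.

Assume that $\nu_{p,\alpha}\le\gamma$. We show inductively that $\Psi\le e^{2p+3}$ throughout. While this bound holds, (17) and the symmetry $c\mapsto-c$ give

$$\|B_\iota\|\lesssim p+\ln L\qquad\text{for all }\iota.\tag{19}$$

Put $\delta=\beta c_j/\sqrt L$. For large $c_0$, each increment $\delta Q(\omega_{ju}\circ z_{ju})$ has norm at most one. Taylor's formula, Proposition 1 and the derivative bounds give

$$\operatorname*{avg}_{z_{ju}\in\mathcal Z}F\big(B_\iota+\delta Q(\omega_{ju}\circ z_{ju})\big)\le F(B_\iota)\Big(1+\frac{\delta^2\gamma^2}2+\Lambda|\delta|^3\Big),$$

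where $\Lambda=(e^p\ln L)^{O(1)}$. The term $\delta^2\gamma^2/2=pc_j^2/(2L)$ is offset by the increase in $v_\iota$. For large $c_0$, we have $\Lambda\beta^3L^{-3/2}\le1/(kL)$.

Including the evaluation errors, each of the $kL$ steps multiplies $\Psi$ by at most $e^{3/(kL)}$. This completes the induction. At the end, the $B_\iota$ are the matrices $\beta Q(\zeta)$ with $\zeta\in\mathcal U_z$, so (19) gives $\|Q(\zeta)\|\lesssim p/\beta=\gamma\sqrt p$. □

**Theorem 4** *There is a deterministic algorithm with the following property. Its input consists of rational symmetric matrices $Q_1,\dots,Q_h$ and a rational $\epsilon\le1/(3mh)$. In time polynomial in the input size and $1/\epsilon$, it returns $\hat t$ such that $\Pr(\|Q(\xi)\|>\hat t)\le\epsilon$ for every standard perturbation $\xi$. Moreover, with $p=\ln(1/\epsilon)$,*

$$t(\epsilon)\le\hat t\lesssim t(\epsilon)^{1/9}(\sigma\sqrt p)^{8/9}\lesssim p^{4/9}\,t(\epsilon).$$

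*Proof* Normalize $\sigma=1$. The algorithm returns the smallest of the following candidates. The first is $4\sqrt p$. For each $\kappa\in\{\frac12,\frac14,\dots\}$ with $\kappa^4p\ge1$, it runs Proposition 3 with $\alpha=\kappa^6$ and $\gamma=8\kappa^3$, computes $N$, and forms the candidate

$$80\kappa\sqrt p+12\kappa^{-2}N.$$

Real quantities need only be computed to precision $e^{-O(p)}$, and candidates are rounded upward. By Theorems 1 and 2, every candidate is a valid threshold, whether or not $\nu_{p,\alpha}\le\gamma$. The running time is $e^{O(p)}$.

Let $\kappa_0=(G(p)/\sqrt p)^{1/9}$. Since $G(p)\ge1$, we have $\kappa_0\ge p^{-1/18}$. If $\kappa_0>1/2$, the first candidate is $O(\kappa_0\sqrt p)$. Otherwise the algorithm tries some $\kappa\in[\kappa_0,2\kappa_0)$. For this $\kappa$, Proposition 2 gives

$$\nu_{p,\kappa^6}\le6\kappa^3+2\kappa_0^9/\kappa^6\le8\kappa^3.$$

Hence $N\lesssim\kappa^3\sqrt p$ by Proposition 3, and this candidate is $O(\kappa_0\sqrt p)$.

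In both cases $\hat t\lesssim G(p)^{1/9}p^{4/9}$. The stated bounds follow because $t(\epsilon)\asymp G(p)\ge1$. □

In particular, $\hat t\asymp\sigma\sqrt p$ if and only if $t(\epsilon)\asymp\sigma\sqrt p$. The algorithm therefore recognizes, up to constants, the inputs on which the Khintchine bound is sharp.

## 4 Conclusion

At risk levels $\epsilon\le1/(3m)$, approximate commutativity in the sense of (4) is both necessary and sufficient for the non-commutative Khintchine bound to have the right order. For $\epsilon\le1/(3mh)$, the proof also yields always-safe approximations and deterministic estimates that improve on the factor $\sqrt p$ by a power of $p$.

We have not determined $t(\epsilon)$ within a constant factor, and we do not claim that the exponents $3$, $1/3$ and $4/9$ are optimal. Our lower bounds concern tail thresholds, which can be much larger than $\mathbb E\|Q(g)\|$. It remains open whether either quantity admits a deterministic polynomial-time constant-factor approximation.

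## References

1. Alon, N., Babai, L., Itai, A.: A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem. Journal of Algorithms **7**, 567–583 (1986)
2. Ando, T.: Concavity of Certain Maps on Positive Definite Matrices and Applications to Hadamard Products. Linear Algebra and Its Applications **26**, 203–241 (1979)
3. Bahmani, S.: On the Quenched Free Entropy of Gaussian Random Matrices. arXiv:2612.46872 (2026)
4. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix Concentration Inequalities and Free Probability. Inventiones Mathematicae **234**, 419–487 (2023)
5. Bandeira, A.S., Cipolloni, G., Schröder, D., van Handel, R.: Matrix Concentration Inequalities and Free Probability II. Two-Sided Bounds and Applications. arXiv:2406.11453 (2024)
6. Bandeira, A.S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., Wang, R.: Matrix Concentration and Equivalent Operators on Fock Spaces. arXiv:2610.01982 (2026)
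7. Ben-Tal, A., Nemirovski, A.: On Safe Tractable Approximations of Chance-Constrained Linear Matrix Inequalities. Mathematics of Operations Research **34**, 1–25 (2009)
8. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization, second edn. Springer (1993)
10. Hsieh, J.-T., Kothari, P.K., Pesenti, L., Trevisan, L.: New SDP Roundings and Certifiable Approximation for Cubic Optimization. arXiv:2310.00393 (2023)
11. Li, K., Winter, A.: Squashed Entanglement, k-Extendibility, Quantum Markov Chains, and Recovery Maps. Foundations of Physics **48**, 910–924 (2018)
12. Lieb, E.H.: Convex Trace Functions and the Wigner–Yanase–Dyson Conjecture. Advances in Mathematics **11**, 267–288 (1973)
13. Lust-Piquard, F.: Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. Comptes Rendus de l'Académie des Sciences de Paris, Série I **303**, 289–292 (1986)
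14. Nemirovski, A.: Sums of Random Symmetric Matrices and Quadratic Optimization under Orthogonality Constraints. Mathematical Programming **109**, 283–317 (2007)
15. Nemirovski, A., Shapiro, A.: Scenario Approximations of Chance Constraints. In: Probabilistic and Randomized Methods for Design under Uncertainty, pp. 3–47. Springer (2006)
16. Petz, D.: Sufficient Subalgebras and the Relative Entropy of States of a von Neumann Algebra. Communications in Mathematical Physics **105**, 123–131 (1986)
17. So, A.M.-C.: Moment Inequalities for Sums of Random Matrices and Their Applications in Optimization. Mathematical Programming **130**, 125–151 (2011)
18. Tropp, J.A.: User-Friendly Tail Bounds for Sums of Random Matrices. Foundations of Computational Mathematics **12**, 389–434 (2012)
19. Tropp, J.A.: Second-Order Matrix Concentration Inequalities. Applied and Computational Harmonic Analysis **44**, 700–736 (2018)
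20. Wang, R., Lau, L.C., Zhou, H.: Derandomizing Matrix Concentration Inequalities from Free Probability. arXiv:2601.08111 (2026)
21. Wigderson, A., Xiao, D.: Derandomizing the Ahlswede–Winter Matrix-Valued Chernoff Bound Using Pessimistic Estimators, and Applications. Theory of Computing **4**, 53–76 (2008)
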